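# Optimal Resilient Detection Is PSPACE-Complete, Even Against a Single Corrupted Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the detection of a binary state from $m$ conditionally independent sensors, $n$ of which can be overwritten by an attacker who knows the state and every measurement. Mo, Hespanha and Sinopoli found the minimax detector for $n\ge m/2$ and for $m=2n+1$, and left open how to compute it in general. We prove that evaluating it is PSPACE-complete for finite-valued sensors whose probabilities are given in binary. Hardness holds already for $n=1$, equal priors and non-identical sensors with three output values. It extends to all $n\ge1$ for which $m-2n$ is at least a fixed positive power of $m$. Offline design does not help: these problems all admit optimal detectors with polynomial-size circuits if and only if PSPACE $\subseteq$ P/poly. Computing the optimal probability of error is also PSPACE-hard. The lower bounds concern the exact optimum, or an exponentially close approximation of it, and do not exclude efficient approximation at a fixed accuracy.**

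## I. Introduction

A monitoring system that draws on many sensors should keep working when a few of them are compromised. Mo, Hespanha and Sinopoli [1] formulated this requirement as a minimax problem. A binary state is observed by $m$ independent sensors. An attacker sees the state and the measurements, and replaces up to $n$ of them. The defender minimizes the worst-case probability of error.

Three cases have simple solutions. For $n=0$ the optimal detector is a likelihood ratio test. It is shown in [1] that it is constant for $n\ge m/2$ and a majority vote for $m=2n+1$. In the remaining cases it compares the Hamming distances from the data to two optimal sets. Remark 2 of [1] points out that this gives no practical way to find the sets or to compute the distances. Since the sensors are independent, one might expect a suitably trimmed or clipped likelihood ratio to fill the gap.

We show that no efficiently computable rule does so, unless P $=$ PSPACE. The reason is that the optimal detector is a universal computing device. For every problem solvable in polynomial space, and every input length, we construct independent three-valued sensors whose optimal detector against one corrupted measurement solves that problem. The input is written directly into the measurements. We also prove a matching upper bound for all finite-valued sensors and all $n$.

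The proof rests on an interaction that the attacker creates between independent sensors. If he can suppress one alarm, the defender must weigh the event "two alarms" under one hypothesis against "one alarm" under the other. The ratio of these probabilities depends on the set of sensors that do not abstain, and to second order it is an indefinite quadratic function of that set. The attacker can also forge an abstention, which forces the decision to be monotone in the set. We show that the best monotone decision for such a quadratic function evaluates a two-player game.

### Related Work

When each observation is contaminated independently, Huber [2] showed that a product of clipped likelihood ratios is minimax. Huber and Strassen [3] proved that least favorable distributions exist for all 2-alternating capacities. Vallinayagam, Pensia and Jog [4] showed that attackers who see the data and attackers who do not lead to comparable sample complexities, after a small change in the contamination level. Our results show that the exact solutions of the two models differ sharply in computational complexity.

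The optimal error under attack is the value of a bipartite vertex cover problem [5] or of a transport problem [6], [7], of exponential size in $m$. When there are few possible corruptions, local algorithms give efficient near-optimal predictors [5], [8]. Delgosha, Hassani and Pedarsani [9] obtain asymptotically optimal truncated classifiers for independent Gaussian measurements. They describe the exact problem as intractable, in an informal sense.

Earlier hardness results for decentralized detection [10] and robust classification [11], [12] rely on dependent observations. For independent observations, computing total variation distances [13] or transport distances [14] is #P-hard. The former result makes the optimal *probability of error* hard to compute for $n=0$, where the optimal *detector* is easy. We know of no earlier hardness result for evaluating the optimal detector in the model of [1]. Our reduction starts from alternating subset sum, a known PSPACE-complete problem (see [15], [16]). Our upper bound uses the parallel matching algorithm of Fenner, Gurjar and Thierauf [17].

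Section II formulates the problem and Section III states the results. Section IV encodes games in a quadratic selection problem, and Section V realizes that problem with independent sensors. Sections VI and VII prove the lower and upper bounds. Section VIII concludes.

## II. Problem Formulation

The state $\theta\in\{-1,+1\}$ has prior probabilities $p^-,p^+$. The measurement vector has law $\mu=\mu_1\times\dots\times\mu_m$ when $\theta=+1$ and $\nu=\nu_1\times\dots\times\nu_m$ when $\theta=-1$. Let $d$ denote Hamming distance, extended to sets by taking minima, with distance $\infty$ to the empty set.

For a detector $f:\mathbb R^m\to\{-1,+1\}$, the measurements on which it is safe from the attacker are

$$Y^\pm(f)=\{y: f(z)=\pm1\text{ whenever }d(y,z)\le n\}.$$

Its probability of detection is $\beta(f)=\mu(Y^+(f))$, and its worst-case probability of error is

$$P_e(f)=1-p^+\mu(Y^+(f))-p^-\nu(Y^-(f)).$$

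Let $P_e^*=\min_fP_e(f)$. We call $f$ *$\delta$-optimal* if $P_e(f)\le P_e^*+\delta$.

An *instance* lists $n$, the priors, and the finitely many values and probabilities of each sensor, as rational numbers in binary. It is *ternary* if every $\mu_i$ and $\nu_i$ has support exactly $\{-1,0,1\}$. Ternary instances satisfy the absolute continuity assumption of [1].

We use the following form of Theorems 2 and 3 of [1].

*Lemma 1:* Every detector satisfies $d(Y^+(f),Y^-(f))>2n$. Conversely, suppose that $d(X^+,X^-)>2n$, and let $f(z)=+1$ if and only if $d(z,X^+)\le n$. Then $X^\pm\subseteq Y^\pm(f)$.

*Proof:* Two vectors at distance at most $2n$ are both within distance $n$ of a third, on which $f$ cannot take both values. The converse follows from the triangle inequality. ■

## III. Complexity of the Optimal Detector

Our main result states that optimal detectors can perform any polynomial-space computation.

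*Theorem 1:* For every language $\mathcal L\in$ PSPACE there are a polynomial $M$ and an algorithm with the following properties. The algorithm receives integers $\ell,n\ge1$ and $m\ge2n+M(\ell)$. In time polynomial in $\ell$ and $m$, it outputs

- a ternary instance with $m$ sensors, attack budget $n$ and equal priors;
- a rational number $\delta>0$;
- a map $z:\{0,1\}^\ell\to\{-1,0,1\}^m$, each coordinate of which depends on at most one input bit.

Every $\delta$-optimal detector $f$ for this instance satisfies

$$f(z(u))=+1\iff u\in\mathcal L,\qquad\forall u\in\{0,1\}^\ell .$$

Polynomial space is also sufficient.

*Theorem 2:* Every instance has a canonical optimal detector $f_*$ such that $P_e^*$ and $f_*(z)$ can be computed in polynomial space from the instance and a rational vector $z$.

*Corollary 1:* Deciding whether $f_*(z)=+1$ is PSPACE-complete. It remains so for ternary instances with equal priors and $n=1$. For these instances:

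1. Some choice of optimal detectors can be evaluated in polynomial time if and only if P $=$ PSPACE.
2. Some choice of optimal detectors is computed on $\{-1,0,1\}^m$ by Boolean circuits, of size polynomial in the length of the instance, if and only if PSPACE $\subseteq$ P/poly.

The same holds with $n=1$ replaced by any polynomial-time computable budget $n(m)$ that satisfies $n(m)\ge1$ and $m-2n(m)\ge m^c$ for a fixed $c>0$ and all large $m$.

*Proof:* Apply Theorem 1 to a PSPACE-complete language, with $m$ polynomial in $\ell$. The instance does not depend on $u$, so a circuit for the detector gives a circuit for the language. Membership in PSPACE and the converse implications follow from Theorem 2; for circuits, hard-wire the instance. ■

The performance of the optimal detector is hard to predict as well.

*Theorem 3:* The following problems are PSPACE-hard for ternary instances with $n=1$.

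1. Given an instance with equal priors and an integer $k$ in unary, compute $P_e^*$ to within $2^{-k}$.
2. Given an instance with arbitrary priors, distinguish the case in which every optimal detector has $\beta(f)\ge0.98$ from the case in which every optimal detector has $\beta(f)\le0.02$.

*Remark 1:* The margin $\delta$ in Theorem 1 is exponentially small, and so is $p^+$ in our proof of Theorem 3(2). The theorems do not rule out efficient detectors whose error is within a fixed tolerance of $P_e^*$.

*Remark 2:* Private randomness does not help. Suppose that a detector outputs $+1$ with probability $\phi(z)$, and let $f_t(z)=+1$ if and only if $\phi(z)>t$. Its worst-case error is $\int_0^1P_e(f_t)\,dt$. If this is at most $P_e^*+\delta/3$, then $f_t$ is $\delta$-optimal for at least two thirds of the thresholds. The detector therefore decides $u\in\mathcal L$ correctly with probability at least $2/3$.

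*Remark 3:* Our proofs are unchanged if the attacker must use values in $\{-1,0,1\}$. The worst-case probabilities are then 2-alternating capacities on a finite set. By [3], there is a least favorable pair whose likelihood ratio yields an optimal detector when thresholded. Theorem 1 shows that evaluating this ratio is PSPACE-hard.

Table I summarizes the situation.

**TABLE I.** Optimal detectors for finite-valued independent sensors

| Regime | Optimal detector |
|---|---|
| $n=0$ | Likelihood ratio test |
| $n\ge m/2$ | Constant [1] |
| $m=2n+1$ | Vote of local threshold tests [1] |
| $n\ge1$ and $m-2n\ge m^c$ | PSPACE-complete to evaluate |

## IV. A Selection Problem That Evaluates Games

*Definition 1:* A *selection problem* on $[N]=\{1,\dots,N\}$ consists of a base set $S_0\subseteq[N]$ and a function

$$q(S)=c_0+\sum_{i\in S}c_i+\sum_{\{i,j\}\subseteq S}(g_ih_j+g_jh_i),\qquad S\subseteq[N]. \tag{1}$$

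All parameters are integers, and $g_i\ge\max(1,30|h_i|)$. Put

$$\pi(S)=(100N)^{N-|S\triangle S_0|},\qquad \Pi=\sum_S\pi(S)=(100N+1)^N .$$

A family $\mathcal A$ of subsets of $[N]$ is *optimal* if it maximizes $\sum_{S\in\mathcal A}\pi(S)q(S)$ among the families closed under taking subsets. The maximum is denoted by $V$.

The base set matters only for Theorem 3, where we use $\pi(S_0)/\Pi\ge0.99$.

Let $Q_t$ be the quantifier $\exists$ for odd $t$ and $\forall$ for even $t$. Given an odd $r$ and integers $w_1,\dots,w_r,W$, call a prefix $(\xi_1,\dots,\xi_t)\in\{0,1\}^t$ *winning* if

$$Q_{t+1}\xi_{t+1}\cdots Q_r\xi_r:\quad\sum_{s=1}^rw_s\xi_s=W,$$

where the quantifiers range over $\{0,1\}$. The next lemma is standard, and its proof is in the appendix.

*Lemma 2:* Let $\mathcal L\in$ PSPACE. In time polynomial in $\ell$, one can compute an odd $r\ge\ell$ and integers $w_1,\dots,w_r,W$ such that $u\in\{0,1\}^\ell$ is winning if and only if $u\in\mathcal L$.

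Put $R=r+1$, $N=2R$ and $\sigma_t=(-1)^{t+1}$. We identify $[N]$ with the *tokens* $(t,e)$, where $1\le t\le R$ is the *round* and $e\in\{0,1\}$. A token of an odd round is *played* in $S$ if it belongs to $S$. A token of an even round is played if it does not.

Let $k_t(S)$ be the number of played tokens in round $t$. The *depth* of $S$ is the last round with $k_t>0$, or zero if there is none. A *position* of depth $t$ is a set with $k_1=\dots=k_t=1$ and no later played token. It is determined by the bits $\xi_s=\mathbb I_{(s,1)\in S}$ for $s\le t$, and we write it as $S(\xi_1,\dots,\xi_t)$.

For $t<R$, the *children* of a position are its two extensions to depth $t+1$. They are subsets of it when $t$ is odd and supersets when $t$ is even.

*Theorem 4:* From $w_1,\dots,w_r,W$ one can compute in polynomial time a function $q$ as in Definition 1 with the following property. For every base set, every optimal family $\mathcal A$ and every $1\le t\le r$,

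$$S(\xi_1,\dots,\xi_t)\in\mathcal A\iff(\xi_1,\dots,\xi_t)\text{ is winning}.$$

### A. Construction of $q$

Let $K$ be a large integer. In this section, the constants in $O(\cdot)$ are independent of $K$ and are bounded by a fixed polynomial in $r$ and $|W|+\sum_s|w_s|$.

On $\mathbb R^2$ define $\langle(g,h),(g',h')\rangle=gh'+hg'$, and let $v_*=(K^{-R},-1)$. Each token receives a vector $v_{t,e}$, which plays the role of $(g_i,h_i)$, and a constant $\gamma_{t,e}$:

$$v_{t,e}=(t,-\sigma_tK^t)+e\,w_tv_*,\qquad \gamma_{t,e}=\tfrac12\sigma_tK^t\qquad(t\le r),$$

$$v_{R,e}=K^R(1+2e,\,2K^R),\qquad \gamma_{R,e}=K^R\big(\tfrac12+(-1)^eW\big).$$

For an arbitrary set $S$, define

$$D_s=|S\cap\{(s,0),(s,1)\}|-1,\qquad \xi_s=\mathbb I_{(s,1)\in S},\qquad \Gamma_t=\sum_{s<t}sD_s .$$

Then $k_s=1+\sigma_sD_s$. Let

$$U_t=\sum_{s<t}\Big(\sum_{e:(s,e)\in S}v_{s,e}-v_{s,0}\Big)=\sum_{s<t}D_sv_{s,0}+\Big(\sum_{s<t}w_s\xi_s\Big)v_* .$$

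Write $\chi_{t,e}$ for the indicator that $(t,e)$ is played. Set $q=\sum_{t=1}^Rq_t$, where

$$q_t(S)=\sum_{e=0}^1\chi_{t,e}\big(\gamma_{t,e}+\sigma_t\langle v_{t,e},U_t\rangle\big)+\chi_{t,0}\chi_{t,1}\langle v_{t,0},v_{t,1}\rangle .$$

Up to an additive constant, $\chi_{t,e}$ equals $\sigma_t\mathbb I_{(t,e)\in S}$. Hence $q$ is quadratic in the membership indicators, and the coefficient of each pair $\{i,j\}$ is $\langle v_i,v_j\rangle$, as in (1). The first coordinates of the vectors are positive when $K>\max_s|w_s|$, and the second coordinates are integers.

Multiplying $q$ and all first coordinates by a suitable positive multiple of $2K^R$ meets the remaining requirements of Definition 1. This does not change the optimal families, so we work with the unscaled function.

For $s<t\le r$ we have

$$\sigma_t\langle v_{t,e},v_{s,0}\rangle=-sK^t+O(K^{t-1}).$$

For $t\le r$ we also have

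$$\langle v_{t,e},v_*\rangle=O(1),\qquad\langle v_{t,0},v_{t,1}\rangle=-2t\sigma_tK^t+O(1).$$

Since $q_t=0$ when $k_t=0$, a set of depth $1\le\tau\le r$ satisfies

$$q(S)=K^\tau\Big[k_\tau\big(\tfrac12\sigma_\tau-\Gamma_\tau\big)-2\tau\sigma_\tau\mathbb I_{k_\tau=2}\Big]+O(K^{\tau-1}). \tag{2}$$

In the last round, for $s\le r$,

$$\langle v_{R,e},v_{s,0}\rangle=2sK^{2R}+O(K^{2R-1}),\quad\langle v_{R,e},v_*\rangle=(-1)^eK^R,\quad\langle v_{R,0},v_{R,1}\rangle=8K^{3R}.$$

As $\sigma_R=-1$, a set of depth $R$ satisfies

$$q(S)=K^{2R}\big[-2k_R\Gamma_R+8K^R\mathbb I_{k_R=2}\big]+O(K^{2R-1}). \tag{3}$$

For a position of depth $R$ whose last played token is $(R,e)$, all $D_s$ vanish, and we have the finer estimate

$$q(S)=K^R\Big[\tfrac12+(-1)^e\Big(W-\sum_sw_s\xi_s\Big)\Big]+O(K^r). \tag{4}$$

We take $K$ to be a sufficiently large multiple of $\Pi$ times a bound on these implied constants. Its bit length is polynomial. By (2) and (4):

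- Every position of depth $t\ge1$ has $|q|\ge K^t/4$.
- For $t\le r$, its sign is $\sigma_t$.
- Both children of a position of depth $r$ are positive if and only if $\sum_sw_s\xi_s=W$.

The next lemma shows that only the children of a position can outweigh it.

*Lemma 3:* Let $S$ be a position of depth $t\ge1$, with $q(S)<0$ if $t=R$. Put $\sigma=\sigma_t$. Let $S'\subseteq S$ if $\sigma=+1$, and $S'\supseteq S$ if $\sigma=-1$. If $S'$ is not a child of $S$, then $\sigma q(S')\ge-O(K^{t-1})$.

*Proof:* All quantities below refer to $S'$, whose depth is $\tau$. The inclusion gives $\sigma D_s\le0$ for $s\le t$. It also shows that the rounds $t+2,t+4,\dots$ remain unplayed, so $\sigma D_s=-1$ in those rounds.

If $\tau<t$, then $q(S')=O(K^{t-1})$ by (2). This includes depth zero, where $q=0$.

If $\tau=t$, then $k_t=1$ and $\sigma\Gamma_t\le0$. For $t\le r$, (2) gives $\sigma q(S')>0$. For $t=R$, either $S'=S$, or $\Gamma_R\ge1$ and (3) gives $q(S')<0$.

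Finally suppose that $\tau>t$. Then $\tau-t$ is odd and $\sigma_\tau=-\sigma$. Pairing the rounds between $t$ and $\tau$ gives

$$\sigma\Gamma_\tau\le\sum_{s\le t}s\,\sigma D_s+[(t+1)-(t+2)]+\dots+[(\tau-2)-(\tau-1)]\le0 .$$

If $\sigma\Gamma_\tau\le-1$, then (2) or (3) gives $\sigma q(S')>0$. In the case of (3), note that $\tau=R$ forces $\sigma=+1$.

If $\Gamma_\tau=0$, then $\tau=t+1$ and $D_s=0$ for all $s\le t$. Thus $S'$ agrees with $S$ outside round $t+1$. It is not a child, so $k_\tau=2$. Again (2) or (3) gives $\sigma q(S')>0$. ■

### B. Proof of Theorem 4

Let $\mathcal A$ be optimal and let $S$ be a position of depth $t$.

Suppose that $t$ is odd. If $S\in\mathcal A$, then both children belong to $\mathcal A$, because they are subsets of $S$. Conversely, suppose that each child either belongs to $\mathcal A$ or has $q>0$. If $S\notin\mathcal A$, add all subsets of $S$ to $\mathcal A$. By Lemma 3 and $\pi\ge1$, the objective increases by at least

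$$K^t/4-\Pi\cdot O(K^{t-1})>0,$$

a contradiction. Hence $S\in\mathcal A$.

Suppose that $t\le r$ is even. If a child belongs to $\mathcal A$, then so does $S$. If neither child does and $S\in\mathcal A$, remove all supersets of $S$. Lemma 3 again gives a strict increase, so $S\notin\mathcal A$. The same removal shows that no negative position of depth $R$ belongs to $\mathcal A$.

Consider depth $r$, which is odd. If $\sum_sw_s\xi_s=W$, both children are positive and so $S\in\mathcal A$. Otherwise one child is negative. That child lies outside $\mathcal A$, and hence so does $S$.

At smaller depths, membership is the conjunction of the children's memberships when $t$ is odd, and their disjunction when $t$ is even. This matches $Q_{t+1}$, and backward induction completes the proof. ■

## V. Realization by Independent Sensors

Fix a selection problem with $N\ge2$. We realize it with $N+2$ sensors and sets that must be at distance at least two. Section VI converts this into the model of Section II.

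Let $\varepsilon>0$ be small and let $\Theta\ge1$. From now on, the constants in $O(\cdot)$ are independent of $\varepsilon$, $\Theta$, $m$ and $n$. They are bounded by $2^{p(L)}$, where $L$ is the length of the selection problem and $p$ is a fixed polynomial. We may therefore take $\varepsilon=2^{-p'(L)}$, for another fixed polynomial $p'$, small enough for all comparisons below.

For $i\in[N]$ put

$$a_i=15\varepsilon(g_i-h_i),\qquad b_i=7\varepsilon(g_i+h_i),\qquad\lambda_i=\frac{1+b_i}{1+8a_i/15}\,(1+98\varepsilon^2c_i),$$

and put $\lambda_0=1+98\varepsilon^2c_0$. These numbers are positive.

Let $(\pi_i^1,\pi_i^0)$ be $(100N,1)$ for $i\in S_0$ and $(1,100N)$ otherwise, so that $\pi(S)=\prod_{i\in S}\pi_i^1\prod_{i\notin S}\pi_i^0$. We add two *anchor* sensors $\kappa_1,\kappa_2$, with

$$a_{\kappa_1}=3,\qquad a_{\kappa_2}=5,\qquad b_{\kappa_1}=b_{\kappa_2}=\tfrac12 .$$

Table II gives unnormalized probabilities for all these sensors.

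**TABLE II.** Masses of the outputs

| Sensor | State | Output $-1$ | Output $0$ | Output $+1$ |
|---|---|---|---|---|
| $i\in[N]$ | $+1$ | $\pi_i^1\lambda_i$ | $\pi_i^0$ | $\pi_i^1\lambda_i\Theta a_i$ |
| $i\in[N]$ | $-1$ | $\pi_i^1$ | $\pi_i^0$ | $\pi_i^1\varepsilon^3b_i$ |
| anchor $j$ | $+1$ | $1$ | $0$ | $\Theta a_j$ |
| anchor $j$ | $-1$ | $1$ | $0$ | $\varepsilon^3b_j$ |

On $\{-1,0,1\}^N\times\{-1,1\}^2$, let $\omega^+$ be $\lambda_0/(15\Theta^2)$ times the product of the masses for state $+1$. Let $\omega^-$ be $\varepsilon^{-3}$ times the product of the masses for state $-1$.

An output $+1$ is an *alarm*. The *pattern* of a vector is the set of $i\in[N]$ with nonzero output. For distinct $j,k\in S\cup\{\kappa_1,\kappa_2\}$, let $x(S;j,k)$ be the vector with pattern $S$ and alarms exactly at $j$ and $k$. Let $y(S;j)$ be the vector with pattern $S$ and a single alarm at $j$. Then

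$$\omega^+(x(S;j,k))=\pi(S)\lambda(S)\frac{a_ja_k}{15},\qquad\omega^-(y(S;j))=\pi(S)b_j, \tag{5}$$

where $\lambda(S)=\lambda_0\prod_{i\in S}\lambda_i=1+O(\varepsilon)$.

Call $(X^+,X^-)$ *separated* if $d(X^+,X^-)\ge2$. Its value is $J=\omega^+(X^+)+\omega^-(X^-)$. Let $J^*$ be the largest value of a separated pair, and put

$$J_0=\omega^+(\text{at least three alarms})+\omega^-(\text{at most one alarm}).$$

*Theorem 5:* We have $J^*=J_0+98\varepsilon^2V+O(\varepsilon^3)$. For every separated pair with $J\ge J^*-\varepsilon^2$, there is an optimal family $\mathcal A$ such that

$$S\in\mathcal A\Rightarrow x(S;\kappa_1,\kappa_2)\in X^+,\qquad S\notin\mathcal A\Rightarrow y(S;\kappa_1)\in X^- .$$

The next lemma shows how the quadratic function arises. By (5), the two-alarm vectors with pattern $S$ have total $\omega^+$-mass $\pi(S)\lambda(S)F(S)$. The one-alarm vectors with that pattern have total $\omega^-$-mass $\pi(S)G(S)$. Here

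$$F(S)=1+\frac8{15}\sum_{i\in S}a_i+\frac1{15}\sum_{\{i,j\}\subseteq S}a_ia_j,\qquad G(S)=1+\sum_{i\in S}b_i .$$

*Lemma 4:* $\lambda(S)F(S)-G(S)=98\varepsilon^2q(S)+O(\varepsilon^3)$.

*Proof:* Since $\frac1{15}-\frac{64}{225}=-\frac{49}{225}$,

$$\frac{F(S)}{\prod_{i\in S}(1+8a_i/15)}=1-49\varepsilon^2\sum_{\{i,j\}\subseteq S}(g_i-h_i)(g_j-h_j)+O(\varepsilon^3).$$

Similarly,

$$\frac{\prod_{i\in S}(1+b_i)}{G(S)}=1+49\varepsilon^2\sum_{\{i,j\}\subseteq S}(g_i+h_i)(g_j+h_j)+O(\varepsilon^3).$$

Multiply these identities together and by $(1+98\varepsilon^2c_0)\prod_{i\in S}(1+98\varepsilon^2c_i)$. Because

$$(g_i+h_i)(g_j+h_j)-(g_i-h_i)(g_j-h_j)=2(g_ih_j+g_jh_i),$$

we obtain $\lambda F/G=1+98\varepsilon^2q+O(\varepsilon^3)$. Finally, $G=1+O(\varepsilon)$. ■

### A. Proof of Theorem 5

*Lower bound on $J^*$.* Let $\mathcal A$ be closed under subsets. Let $X^+$ consist of the vectors with at least three alarms and the two-alarm vectors with pattern in $\mathcal A$. Let $X^-$ consist of the vectors with no alarm and the one-alarm vectors with pattern outside $\mathcal A$.

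These sets are disjoint. A pair at distance one would arise by changing one alarm of a two-alarm vector to $-1$ or $0$. This preserves or shrinks the pattern, which therefore stays in $\mathcal A$. Hence the sets are separated. The empty family gives $J^*\ge J_0$. By Lemma 4, an optimal family gives

$$J^*\ge J_0+98\varepsilon^2V-O(\varepsilon^3). \tag{6}$$

Now take any separated pair with $J\ge J^*-\varepsilon^2$. In particular, $J\ge J_0-\varepsilon^2$.

*Reduction to two alarms against one.* We have

$$\omega^+(\text{at most two alarms})=O(1),\qquad\omega^-(\text{at least two alarms})=O(\varepsilon^3).$$

Each vector with no alarm has $\omega^-$-mass at least $\varepsilon^{-3}$. If $X^+$ contained a vector with at most one alarm, then $X^-$ would miss a vector with none. This would give $J\le J_0-\varepsilon^{-3}+O(1)$, which is impossible.

For each pattern $S$ define

$$E_S=\{\{j,k\}:x(S;j,k)\in X^+\},\qquad Z_S=\{j:y(S;j)\notin X^-\}.$$

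It follows from (5) that

$$J\le J_0+\sum_S\pi(S)\Delta_S+O(\varepsilon^3),\qquad\Delta_S=\frac{\lambda(S)}{15}\sum_{\{j,k\}\in E_S}a_ja_k-\sum_{j\in Z_S}b_j. \tag{7}$$

By separation, every pair in $E_S$ is contained in $Z_S$.

*Each pattern is decided as a whole.* Call $S$ *rejected* if $Z_S=\emptyset$. Then $\Delta_S=0$. Call $S$ *accepted* if $E_S$ contains every pair that includes an anchor. Then $Z_S=S\cup\{\kappa_1,\kappa_2\}$, and Lemma 4 gives $\Delta_S\le98\varepsilon^2q(S)+O(\varepsilon^3)$.

We claim that every other pattern has $\Delta_S\le-\varepsilon+O(\varepsilon^2)$. There are three cases.

1. *$Z_S$ is nonempty and contains no anchor.* The positive term in $\Delta_S$ is $O(\varepsilon^2)$, while each $b_i\ge7\varepsilon$.

2. *$Z_S$ contains exactly one anchor.* Then $\Delta_S\le-\frac12+O(\varepsilon)$.

3. *$Z_S$ contains both anchors.* Compare $\Delta_S$ with $\lambda F-G=O(\varepsilon^2)$, which is its value when all pairs and all indices are present. Each $i\in S\setminus Z_S$ saves $b_i$ but removes the two pairs that join $i$ to an anchor. The net change is
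$$b_i-\tfrac8{15}a_i+O(\varepsilon^2)=-\varepsilon(g_i-15h_i)+O(\varepsilon^2)\le-\varepsilon+O(\varepsilon^2),$$
since $g_i-15h_i$ is a positive integer. Any other missing pair that includes an anchor costs at least $3\varepsilon-O(\varepsilon^2)$. As $S$ is not accepted, at least one of these losses occurs. Further missing pairs only decrease $\Delta_S$.

Thus $\Delta_S\le O(\varepsilon^2)$ for all $S$. A single pattern that is neither accepted nor rejected would give $J\le J_0-\varepsilon+O(\varepsilon^2)$ in (7), which is impossible.

*The accepted patterns form an optimal family.* Let $\mathcal A$ be the family of accepted patterns, and let $i\in S\in\mathcal A$. The vector $x(S;\kappa_1,i)$ belongs to $X^+$, and changing its $i$th entry to $0$ gives $y(S\setminus\{i\};\kappa_1)$. Hence $S\setminus\{i\}$ is not rejected, so it is accepted. Therefore $\mathcal A$ is closed under subsets, and (7) gives

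$$J\le J_0+98\varepsilon^2\sum_{S\in\mathcal A}\pi(S)q(S)+O(\varepsilon^3). \tag{8}$$

By (6) and $J\ge J^*-\varepsilon^2$, the sum in (8) is greater than $V-1$. It is an integer, so it equals $V$. The two implications of the theorem hold by the definitions of accepted and rejected patterns. Applying (8) to a pair of value $J^*$, together with (6), gives the formula for $J^*$. ■

## VI. Proofs of the Lower Bounds

Let $\Omega^\pm$ be the total masses of $\omega^\pm$, and let $\Omega=\Omega^++\Omega^-$. Note that $\varepsilon^{-3}\le\Omega^-=O(\varepsilon^{-3})$.

Given $n\ge1$ and $m\ge2n+N+1$, define an *ideal model* with priors $p^\pm=\Omega^\pm/\Omega$ and three groups of sensors:

- the $N+2$ sensors of Table II, normalized;
- $2n-1$ *guards*, which output $\theta$ exactly;
- $m-2n-N-1$ idle sensors, which always output $0$.

For a detector $f$ put

$$X_f^\pm=\{x:(x,\pm\mathbf 1,\mathbf 0)\in Y^\pm(f)\},$$

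where $x$ ranges over the domain of $\omega^\pm$. The guards account for $2n-1$ disagreements. By Lemma 1, the pair $(X_f^+,X_f^-)$ is therefore separated, and every separated pair is contained in one of this form. Hence, in the ideal model,

$$1-P_e(f)=J(X_f^+,X_f^-)/\Omega,\qquad1-P_e^*=J^*/\Omega. \tag{9}$$

To obtain a ternary instance, mix each sensor distribution with the uniform distribution on $\{-1,0,1\}$, giving the latter weight $\varepsilon^6/m$. We also allow the priors to move by at most $\varepsilon^6$. Together these steps change every $P_e(f)$ by at most $2\varepsilon^6$.

Put $\delta=\varepsilon^6$, and suppose that $\Omega=O(\varepsilon^{-3})$. A $\delta$-optimal detector for the ternary instance then satisfies

$$J(X_f^+,X_f^-)\ge J^*-5\varepsilon^6\Omega\ge J^*-\varepsilon^2, \tag{10}$$

so Theorem 5 applies to it.

### A. Proof of Theorem 1

Apply Lemma 2 and Theorem 4, with base set $S_0=\emptyset$. Choose the polynomial $M$ so that $M(\ell)\ge N+1$.

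We first arrange equal priors. The mass $\Omega^-$ does not depend on $\Theta$, whereas

$$\Omega^+=\frac{\lambda_0(1+3\Theta)(1+5\Theta)}{15\Theta^2}\prod_{i=1}^N\big(\pi_i^0+\pi_i^1\lambda_i(1+\Theta a_i)\big).$$

At $\Theta=1$ this is $O(1)$, which is less than $\Omega^-$. At $\Theta=\varepsilon^{-4}$ it is at least $\varepsilon^{-3N}$, which is greater than $\Omega^-$. Between these values its derivative is at most exponential in a polynomial of $L$.

Bisection therefore finds, in polynomial time, a rational $\Theta\ge1$ with $|\Omega^+-\Omega^-|\le\varepsilon^3$. Then $\Omega=O(\varepsilon^{-3})$ and $|p^\pm-\frac12|\le\varepsilon^6$. We set both priors of the ternary instance to $\frac12$.

For a pattern $S$, let $z_S$ consist of $x(S;\kappa_1,\kappa_2)$, followed by $n$ guards equal to $-1$, then $n-1$ guards equal to $+1$, and finally the idle outputs. This vector is at distance exactly $n$ from both

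$$(x(S;\kappa_1,\kappa_2),\mathbf 1,\mathbf 0)\quad\text{and}\quad(y(S;\kappa_1),-\mathbf 1,\mathbf 0).$$

Let $f$ be $\delta$-optimal. By (10) and Theorem 5, there is an optimal family $\mathcal A$ such that $f(z_S)=+1$ if and only if $S\in\mathcal A$.

Define $z(u)=z_{S(u)}$. Only the two sensors of round $t$ depend on $u_t$, and they depend on no other bit. By Theorem 4 and Lemma 2, $f(z(u))=+1$ if and only if $u\in\mathcal L$. All numbers in the construction have polynomial bit length and are computed in polynomial time. ■

### B. Proof of Theorem 3

Fix a PSPACE-complete language $\mathcal L$ and an input $u$. Take $n=1$, $m=N+3$ and base set $S_0=S(u)$. By Theorem 4, every optimal family contains $S_0$ if $u\in\mathcal L$, and none does otherwise.

For the first problem, replace $q$ by $q'=2\Pi q+1$, scaling each $g_i$ by $2\Pi$. A family $\mathcal A$ that is optimal for $q'$ is also optimal for $q$, because $0\le\pi(\mathcal A)\le\Pi$. The new optimal value is

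$$V'=2\Pi V+\pi(\mathcal A).$$

Since $\pi(S_0)\ge0.99\,\Pi$, we have $u\in\mathcal L$ if and only if the remainder of $V'$ modulo $2\Pi$ exceeds $\Pi/2$.

Build the equal-prior instance for $q'$ as above. If $\widehat P$ is within $\varepsilon^6$ of its optimal error, then (9) and Theorem 5 give

$$\frac{\Omega(1-\widehat P)-J_0}{98\varepsilon^2}=V'+O(\varepsilon).$$

The mass of the vectors with a given number of alarms is a coefficient of a product of linear polynomials. Hence $J_0$ is computable in polynomial time, and rounding recovers $V'$.

For the second problem, use $q$ itself, take $\Theta=100$, and keep the priors $\Omega^\pm/\Omega$. Again $\Omega=O(\varepsilon^{-3})$. The vector $x^0=(x(S_0;\kappa_1,\kappa_2),1)$ has probability

$$\mu(x^0)\ge\frac{300}{301}\cdot\frac{500}{501}\cdot0.99-O(\varepsilon)>0.98 .$$

Let $f$ be optimal. If $u\in\mathcal L$, Theorem 5 gives $x^0\in Y^+(f)$. Otherwise it gives $y(S_0;\kappa_1)\in X_f^-$, and separation gives $x^0\notin Y^+(f)$. Thus $\beta(f)\ge0.98$ in the first case and $\beta(f)\le0.02$ in the second. ■

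## VII. A Polynomial-Space Algorithm

We use Theorem 3.1 of [17]. It states that the existence of a perfect matching in a bipartite graph on $H$ vertices is decided by uniform circuits of size $H^{O(\log H)}$ and depth $O(\log^2H)$. Uniformity means that local queries about the circuit are answered in polylogarithmic time. Depth-first evaluation of these circuits takes space polylogarithmic in $H$.

*Proof of Theorem 2:* Form a bipartite graph on two copies of the product of the sensor alphabets, joining $x$ to $y$ when $d(x,y)\le2n$. Give these vertices weights $p^+\mu(x)$ and $p^-\nu(y)$. By Lemma 1, $1-P_e^*$ is the maximum weight of an independent set $(X^+,X^-)$. This is the vertex cover formulation of [5].

Clear denominators, so that the weights are nonnegative integers of polynomial bit length. Replace each vertex by as many copies as its weight. By König's theorem, the optimum equals the number of vertices of the new graph minus the size of its maximum matching.

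Whether a matching of a given size exists reduces to perfect matching, by adding dummy vertices to each side. The resulting graph has exponentially many vertices, and adjacency is computable in polynomial space from their indices. Evaluating the circuits of [17], with input bits computed on demand, finds the optimum in polynomial space. This gives $P_e^*$.

Suppose that $(X_1^+,X_1^-)$ and $(X_2^+,X_2^-)$ are optimal. The pairs

$$(X_1^+\cup X_2^+,\ X_1^-\cap X_2^-)\quad\text{and}\quad(X_1^+\cap X_2^+,\ X_1^-\cup X_2^-)$$

are independent sets, and their weights add up to twice the optimum. Both are therefore optimal. It follows that the union $X_*^+$ of all optimal sets $X^+$ is itself part of an optimal pair.

A vector belongs to $X_*^+$ if and only if raising its integer weight by one raises the optimum. This can be tested in polynomial space. Define $f_*(z)=+1$ if and only if $d(z,X_*^+)\le n$. This detector is optimal by Lemma 1, and it is evaluated by enumerating the product alphabet. ■

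## VIII. Conclusion

We determined the complexity of minimax detection with independent finite-valued sensors under integrity attacks. Without an attacker, the optimal decision compares two products. With one corrupted measurement, it is PSPACE-complete, even for three-valued sensors and equal priors. Unless PSPACE $\subseteq$ P/poly, no amount of offline design produces small optimal detectors in general.

Efficient methods must therefore restrict the sensors or accept some loss of optimality. Our construction needs non-identical sensors, three output values, finely specified probabilities and a growing value of $m-2n$. It does not settle the complexity for binary sensors, identical sensors or bounded $m-2n\ge2$. It also leaves open whether an $\eta$-optimal detector can be evaluated in time polynomial in the length of the instance and $1/\eta$.

## IX. Appendix

### A. Proof of Lemma 2

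The reduction of Stockmeyer and Meyer [15] expresses acceptance by a polynomial-space machine as a quantified Boolean formula of polynomial size. The input enters only through the initial configuration, so its $\ell$ bits can be left as free variables. By adding innermost existential variables for the gates, we may assume that the formula is in prenex form and that its matrix is a conjunction of clauses with three literals each.

Let $\rho_j$ be the number of true literals in clause $j$. It is an affine function of the variables with integer coefficients. Add two innermost existential bits $s_j,s_j'$. The clause holds if and only if they can be chosen so that $\rho_j+s_j+s_j'-3=0$.

Each of these residuals lies between $-3$ and $2$. They therefore all vanish if and only if

$$\sum_j10^j(\rho_j+s_j+s_j'-3)=0 .$$

This is a single equation $\sum_tw_t\xi_t=W$ with integer coefficients of polynomial bit length. List the $\ell$ free variables first. Then insert variables of weight zero, so that the later quantifiers agree with $Q_t$ and the total number of variables is odd. ■

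## References

[1] Y. Mo, J. P. Hespanha, and B. Sinopoli, "Resilient detection in the presence of integrity attacks," *IEEE Transactions on Signal Processing*, vol. 62, no. 1, pp. 31–43, 2014.

[2] P. J. Huber, "A robust version of the probability ratio test," *The Annals of Mathematical Statistics*, vol. 36, no. 6, pp. 1753–1758, 1965.

[3] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *The Annals of Statistics*, vol. 1, no. 2, pp. 251–263, 1973.

[4] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[5] U. Feige, Y. Mansour, and R. E. Schapire, "Learning and inference in the presence of corrupted inputs," in *Proc. COLT*, 2015, pp. 637–657.

[6] A. N. Bhagoji, D. Cullina, and P. Mittal, "Lower bounds on adversarial robustness from optimal transport," in *Proc. NeurIPS*, 2019.

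[7] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," in *Proc. ICML*, 2020.

[8] Y. Mansour, A. Rubinstein, and M. Tennenholtz, "Robust probabilistic inference," in *Proc. SODA*, 2015.

[9] P. Delgosha, H. Hassani, and R. Pedarsani, "Robust classification under $\ell_0$ attack for the Gaussian mixture model," arXiv:2104.02189, 2021.

[10] J. N. Tsitsiklis and M. Athans, "On the complexity of decentralized decision making and detection problems," *IEEE Transactions on Automatic Control*, vol. 30, no. 5, pp. 440–446, 1985.

[11] S. Bubeck, E. Price, and I. Razenshteyn, "Adversarial examples from computational constraints," arXiv:1805.10204, 2018.

[12] A. Degwekar, P. Nakkiran, and V. Vaikuntanathan, "Computational limitations in robust classification and win-win results," arXiv:1902.01086, 2019.

[13] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan, and N. V. Vinodchandran, "On approximating total variation distance," in *Proc. IJCAI*, 2023.

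[14] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan, "Discrete optimal transport with independent marginals is #P-hard," *SIAM Journal on Optimization*, vol. 33, no. 2, 2023.

[15] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973, pp. 1–9.

[16] J. Fearnley and M. Jurdziński, "Reachability in two-clock timed automata is PSPACE-complete," *Information and Computation*, vol. 243, pp. 26–36, 2015.

[17] S. Fenner, R. Gurjar, and T. Thierauf, "Bipartite perfect matching is in quasi-NC," in *Proc. STOC*, 2016; arXiv:1601.06319.
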